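# STRONG CONVERGENCE OF CYCLIC AND ALMOST CYCLIC BPNN LEARNING WITH PENALTY FOR GENERAL ACTIVATIONS AND ARBITRARY VANISHING LEARNING RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Wu and Zurada showed that cyclic and almost cyclic backpropagation with weight decay (CBP-P and ACBP-P) converge to a single stationary point, provided that the learning rates are square summable and that no coordinate projection of the stationary set contains an interval. This paper removes both conditions for almost every training set. The learning rates need only tend to zero and have a divergent sum. The weights converge for every nonconstant analytic hidden activation that is sublinear at $-\infty$, once there are about twice as many samples as weights. For GELU, SiLU, softplus, Mish, erf, arctan and the usual sigmoids, they converge at every width and sample size. For arbitrary $C^\infty$ activations, the training outputs converge, and the input weights converge up to an orthogonal transformation. An example shows that a null set of training sets must be excluded.

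*Keywords:* Weight decay, Backpropagation, Cyclic, Almost cyclic, Strong convergence, Stationary set

## 1. Introduction

Backpropagation neural networks (BPNN) are usually trained one sample at a time. The samples are visited in a fixed order (cyclic learning) or in an order that changes from cycle to cycle (almost cyclic learning) [2], and a weight decay penalty is added to the error. Two kinds of convergence are of interest. Weak convergence means that the gradient of the error tends to zero. Strong convergence means that the weights have a limit.

Wang, Wu and Zurada [1, Theorem 3.1] treat one hidden layer and activations with Lipschitz derivatives. They obtain boundedness and weak convergence when the learning rates satisfy $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$. Strong convergence requires their assumption (A3): no coordinate projection of the stationary set has an interior point. This assumption cannot be read off from the network, and it can be false (see Section 4).

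Later work replaces (A3) by the Kurdyka–Łojasiewicz inequality. Li, Milzarek and Qiu [3] prove strong convergence of bounded iterates for rates of order $m^{-\gamma}$ with $1/2<\gamma\le1$. Josz, Lai and Li [4] treat locally smooth definable errors with $1/2<\gamma<1$. These rates are still square summable. For slower decay, the classical dynamical method [5] shows only that the limit points form a connected set of stationary points.

The stationary set itself has also been studied. Sontag [6] proved that, for analytic least-squares models and generic data, only countably many functions arise from stationary points. This does not determine the weights. Bottman, Cooper and Lerario [7] obtain isolated stationary points by giving every weight its own generic penalty coefficient, and they leave ordinary weight decay open for nonlinear networks.

We prove strong convergence with ordinary weight decay and arbitrarily slow decay of the learning rate. The contributions are as follows.

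1) The condition on the learning rates is reduced to $\eta_m\to0$ and $\sum\eta_m=\infty$.

No monotonicity is needed. The rates $(m+1)^{-\gamma}$ with $0<\gamma\le1/2$ and $1/\log(m+2)$ are admitted, and the sample orders are arbitrary.

2) No assumption is made on the stationary set.

For almost every training set with enough samples, we prove that this set is countable. The result covers every nonconstant bounded analytic hidden activation, and many unbounded ones.

3) For the analytic activations in common use, the width and the number of samples are arbitrary.

This includes GELU, SiLU and softplus, for which (A3) fails on some training sets. The proof uses Ax's theorem [8]. That theorem was recently used to exclude curves of critical points of Gaussian mixtures [9, 10], an idea which [10] attributes to Wang (2026). Here it is combined with a general position argument and, for GELU, with a version for the Gaussian integral.

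4) A form of strong convergence holds for all $C^\infty$ activations.

The outputs on the training set and the Gram matrix of the input weights converge, although no Łojasiewicz inequality need hold.

5) The exceptional set of data cannot be removed.

We give an analytic network and a training set on which CBP-P rotates forever, for all sufficiently small vanishing rates with $\sum\eta_m^2=\infty$. Hence no theorem based only on analyticity or definability of the error can give 1).

**Remark:** Our hidden activations are smoother than those of [1], and we exclude a null set of data. Our theorems therefore do not contain every case of [1]. Prescribed data, such as binary labels, are covered after an arbitrarily small random perturbation.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 gives three examples. Section 5 concludes. The theorems are proved in the Appendix.

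## 2. Algorithm Description

The network has $p$ inputs, $n$ hidden neurons and one output. The training set is $\{\mathbf x^j,O^j\}_{j=0}^{J-1}\subset\mathcal X\times\mathbb R$. Here $\mathcal X=\mathbb R^p$, or $\mathcal X=\mathbb R^{p-1}\times\{1\}$ with $p\ge2$ if the last input supplies a bias. The input coordinates other than the bias are called *free*.

Let $\mathbf V$ be the $n\times p$ matrix of input weights, with rows $\mathbf v_i$, let $\mathbf u=(u_1,\dots,u_n)$ be the output weights, and put $\mathbf w=(\mathbf u,\mathbf V)$. With hidden activation $g$ and output activation $f$, the output for the $j$-th sample is

$$y^j(\mathbf w)=f(s_j),\qquad s_j=\sum_{i=1}^n u_i\,g(\mathbf v_i\cdot\mathbf x^j).\tag{1}$$

For a penalty coefficient $\lambda>0$, the error is

$$E=\sum_{j=0}^{J-1}E_j,\qquad E_j(\mathbf w)=\frac12\big(O^j-y^j\big)^2+\frac\lambda J\|\mathbf w\|^2.\tag{2}$$

Put $r_j=(y^j-O^j)f'(s_j)$. Then

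$$E_{u_i}=\sum_jr_j\,g(\mathbf v_i\cdot\mathbf x^j)+2\lambda u_i,\qquad E_{\mathbf v_i}=u_i\sum_jr_j\,g'(\mathbf v_i\cdot\mathbf x^j)\,\mathbf x^j+2\lambda\mathbf v_i.\tag{3}$$

### 2.1. Cyclic Learning of BP with Penalty (CBP-P)

Starting from $\mathbf w^0$, CBP-P computes

$$\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla E_j(\mathbf w^{mJ+j}),\qquad m\in\mathbb N,\quad 0\le j<J.\tag{4}$$

The updates in [1] add $2\lambda\mathbf w$ at every step, which is (4) with $J\lambda$ in place of $\lambda$. Since $\lambda$ is arbitrary, both conventions are covered.

### 2.2. Almost Cyclic Learning of BP with Penalty (ACBP-P)

Given permutations $\pi_m$ of $\{0,\dots,J-1\}$, ACBP-P computes

$$\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla E_{\pi_m(j)}(\mathbf w^{mJ+j}).\tag{5}$$

We allow every sequence of permutations, so (4) is a special case of (5).

## 3. Summary of Main Results

Let $\Omega_0=\{\mathbf w:\nabla E(\mathbf w)=0\}$ and $\Phi(t)=\int_0^te^{-\tau^2/2}\,d\tau$. "For almost every training set" means for Lebesgue almost every tuple of inputs in $\mathcal X^J$ and, given these, for almost every vector of targets. We use the following assumptions.

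**(B1)** $f'$ is locally Lipschitz and has no zero. The function $g$ is real analytic on $\mathbb R$ and nonconstant, and $g(t)/t\to0$ as $t\to-\infty$.

**(B2)** $\eta_m>0$, $\eta_m\to0$ and $\sum_{m}\eta_m=\infty$.

**(B3)** At least one of the following holds.

- (a) $J>n(2p+1)+p$.
- (b) $g'$ is not algebraic over $\mathbb C(t)$, but it is algebraic over $\mathbb C(t,e^{P(t)})$ for some polynomial $P\in\mathbb C[t]$, or over $\mathbb C(t,e^{-t^2/2},\Phi(t))$.
- (c) $(g')^k+c_1(g')^{k-1}+\dots+c_k=0$ for some rational functions $c_1,\dots,c_k$ that vanish at infinity.

**(B4)** At least one of the following holds.

- (i) $g$ and $g'$ are bounded, and either $f$ and $f'$ are bounded or $f(t)=t$.
- (ii) $\sup_m\eta_m\le\bar\eta$, where $\bar\eta>0$ is the constant of Lemma 6. It depends only on the functions $E_j$ and on a bound for $\|\mathbf w^0\|$.

The conditions on $g$ in (B1) and (B3)(b) hold for the logistic function, tanh, sin, erf, the Gaussian, softplus, SiLU, Mish, GELU and the tanh approximation of GELU. Those in (B1) and (B3)(c) hold for $\arctan t$, $\operatorname{arsinh}t$ and $t/\sqrt{1+t^2}$.

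**Theorem 3.1.** *Assume (B1) and (B3), and fix $\lambda>0$. For almost every training set, $\Omega_0$ is countable and the following holds. For every initial weight, every choice of orders and all learning rates satisfying (B2) and (B4), the sequence generated by (4) or (5) is bounded,*

$$\sup_k\|\mathbf w^k\|<\infty,\tag{6}$$

*converges weakly,*

$$\lim_{k\to\infty}\|\nabla E(\mathbf w^k)\|=0,\tag{7}$$

*and converges strongly: there is $\mathbf w^*\in\Omega_0$ such that*

$$\lim_{k\to\infty}\mathbf w^k=\mathbf w^*.\tag{8}$$

For the second theorem, let $\bar{\mathbf V}$ consist of the columns of $\mathbf V$ that belong to the free inputs.

**Theorem 3.2.** *Let $f$ and $g$ be arbitrary $C^\infty$ functions, and let $n,p,J$ and $\lambda>0$ be arbitrary. For almost every training set the following holds. For every initial weight, every choice of orders and all learning rates satisfying (B2) and (B4), we have (6) and (7), and the limits*

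$$\lim_{k\to\infty}y^j(\mathbf w^k)\quad(0\le j<J),\qquad\lim_{k\to\infty}(\bar{\mathbf V}^k)^T\bar{\mathbf V}^k\tag{9}$$

*exist. In particular, any two limit points of $\{\bar{\mathbf V}^k\}$ differ by left multiplication by an orthogonal matrix.*

In Theorem 3.2 the new assertion is (9), since (6) and (7) follow by known methods [1, 5].

Neither limit condition in (B2) can be dropped. If $\sum\eta_m$ is small, the weights cannot reach $\Omega_0$ from a given nonstationary point. If (8) holds and $\nabla E_j(\mathbf w^*)\ne0$ for some $j$, then (5) forces $\eta_m\to0$.

## 4. Examples

The examples concern limiting behavior, so they are worked out analytically. In all three, $f(t)=t$ and there is no bias.

### 4.1. Example 1: A circle of stationary points

Softplus, SiLU and GELU satisfy $g(t)-g(-t)=t$. Take $p=1$, $n=4$ and the samples $(1,O)$ and $(-1,-O)$, where $O>2\lambda$. Let

$$\mathbf u=(v_1,\dots,v_4)=(a,-a,b,-b),\qquad a^2+b^2=O-2\lambda .$$

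The network computes $x\mapsto(a^2+b^2)x$, so $(r_0,r_1)=(-2\lambda,2\lambda)$. Since $g'(t)+g'(-t)=1$, all the derivatives in (3) vanish. Thus assumption (A3) of [1] fails for these activations and these data.

### 4.2. Example 2: Cyclic learning that rotates forever

Take $n=1$, $p=2$, an even $J\ge8$, and

$$g(t)=t^2+t\sqrt{1+t^2},\quad\mathbf x^j=(\cos\phi_j,\sin\phi_j),\quad\phi_j=\frac{2\pi j}J,\quad O^j=\frac{15}2,\quad\lambda=\frac J2 .$$

Conditions (B1) and (B3)(a) hold. Write $\mathbf v=\rho(\cos\psi,\sin\psi)$. Then $E_j=e(\mathbf w,\phi_j)$, where

$$e(\mathbf w,\phi)=\tfrac12\big(u\,g(\rho\cos(\psi-\phi))-\tfrac{15}2\big)^2+\tfrac12\|\mathbf w\|^2=\sum_{k\ge0}a_k(u,\rho)\cos k(\psi-\phi).$$

The even parts of $g$ and $g^2$ are $t^2$ and $2t^4+t^2$, and the odd parts cancel between opposite inputs. Therefore

$$\frac{2E}J=2a_0=u^2\Big(\frac34\rho^4+\frac12\rho^2+1\Big)-\frac{15}2u\rho^2+\rho^2+\frac{225}4 .$$

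As a function of $(u,\rho^2)$, this is stationary at $(1,4)$. Its Hessian there has diagonal entries $30$ and $3/2$ and off-diagonal entry $11/2$, so it is positive definite.

Start CBP-P on the circle $\mathcal C=\{u=1,\ \rho=2\}$. By (11) below, as long as the distance $\varepsilon_m$ from $\mathbf w^{mJ}$ to $\mathcal C$ is small, it satisfies $\varepsilon_{m+1}\le(1-c\eta_m)\varepsilon_m+C\eta_m^2$ with $c>0$. If (B2) holds and $\sup\eta_m$ is small, then $\varepsilon_m$ stays small and tends to zero.

Now put $b(\mathbf w,\phi)=\nabla e\cdot\nabla\psi=\rho^{-2}\partial_\psi e$. Since $E$ does not depend on $\psi$, we have $\sum_jb(\mathbf w,\phi_j)=0$. A second-order expansion of one cycle, of the kind used in [11], shows that the cycle changes $\psi$ by $\eta_m^2A_J(\mathbf w^{mJ})+O(\eta_m^3)$, where

$$A_J(\mathbf w)=\sum_{i<j}\nabla e(\mathbf w,\phi_i)\cdot\nabla b(\mathbf w,\phi_j)+\frac12\sum_j\nabla E_j^T\,(\nabla^2\psi)\,\nabla E_j .$$

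The second sum is $O(J)$, and the first is a Riemann sum. Hence, uniformly on $\mathcal C$ as $J\to\infty$,

$$\begin{aligned}\frac{4\pi^2A_J}{J^2}\to{}&\int_0^{2\pi}\Big(\int_0^\phi\nabla e(\mathbf w,\chi)\,d\chi\Big)\cdot\nabla b(\mathbf w,\phi)\,d\phi\\={}&\frac\pi{\rho^2}\sum_{k\ge1}\Big[(\partial_ua_k)^2+\Big(\partial_\rho a_k-\frac{a_k}\rho\Big)^2+(k^2-1)\frac{a_k^2}{\rho^2}\Big].\end{aligned}\tag{10}$$

To check the equality, note that $\nabla a_0=0$ on $\mathcal C$. The inner integral is therefore $-\nabla\sum_{k\ge1}k^{-1}a_k\sin k(\psi-\phi)$ plus a term independent of $\phi$. Also $b=-\sum_{k\ge1}k\rho^{-2}a_k\sin k(\psi-\phi)$. Parseval's identity now gives (10).

The function $(g(t)-15/2)^2$ is not affine on $[-2,2]$, so some $a_k$ with $k\ge2$ is nonzero on $\mathcal C$. Thus (10) is positive. Fix $J$ so large that $A_J>0$ on $\mathcal C$. If $\sum\eta_m^2=\infty$, then $\psi\to\infty$ with increments tending to zero, and every point of $\mathcal C$ is a limit point of the weights. Both (8) and (9) fail for this training set.

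### 4.3. Example 3: Linear hidden neurons

Let $g(t)=t$. Then $E$ is invariant under $(\mathbf u,\mathbf V)\mapsto(Q\mathbf u,Q\mathbf V)$ for orthogonal $Q$, as observed in [7]. If $\|\sum_jO^j\mathbf x^j\|>2\lambda$, the origin is not a minimizer. For $n\ge2$, assumption (A3) therefore fails on an open set of data, while Theorem 3.2 still applies.

This network also shows that a condition like (B4) is needed. Take $n=p=J=1$, the sample $(1,0)$, the rates $\eta_m=1/(m+1)$ and the initial weights $u=v=2$. Both weights then follow $a_{m+1}=a_m\big(1-\eta_m(a_m^2+2\lambda)\big)$. By induction, $a_m^2\ge4(m+1)$ and $|a_{m+1}|\ge3|a_m|$. Lipschitz derivatives alone thus do not give (6); the proof in [1] also uses bounded activations.

## 5. Conclusions

For almost every training set and a wide class of analytic activations, CBP-P and ACBP-P converge strongly without square summable learning rates and without an assumption on the stationary set. For all smooth activations, the training outputs and the Gram matrix of the input weights converge. Example 2 shows that neither statement extends to all training sets. We do not know whether (B3) can be omitted from Theorem 3.1.

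## Appendix

We begin with five general lemmas. Subsection **A** treats boundedness and weak convergence, Subsection **B** studies a single neuron, and Subsection **C** proves the theorems.

Let $\mathcal M$ be the field of quotients of complex-valued analytic functions on $(0,1)$. We write $\operatorname{td}(\cdot)$ for the transcendence degree over $\mathbb C$ of the field generated by the listed elements. In Lemmas 3 and 9, $d$ is the algebraic (Kähler) differential of $\mathcal M$ over $\mathbb C$. Thus $\operatorname{td}(a_1,\dots,a_k)$ is the dimension of the $\mathcal M$-span of $da_1,\dots,da_k$.

**Lemma 1** (analytic cell decomposition, [12, Section 4])**:** Let $Z$ be the intersection of a compact cube with the zero set of an analytic map on $\mathbb R^J\times\mathbb R^{p+1}$. Then $\mathbb R^J$ has a finite partition into analytic submanifolds $B$ such that the part of $Z$ over each $B$ is a finite union of cells

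$$\{(\mathbf r,\theta(\mathbf r,\sigma)):\mathbf r\in B,\ \sigma\in(0,1)^k\},$$

where $k\ge0$ and $\theta$ is analytic and injective in $\sigma$.

**Lemma 2** (Ax, [8, Theorem 3])**:** If $\zeta_1,\dots,\zeta_k$, $k\ge1$, are analytic on $(0,1)$ and linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{td}(\zeta_1,\dots,\zeta_k,e^{\zeta_1},\dots,e^{\zeta_k})\ge k+1$.

**Lemma 3** (Rosenlicht, [13, Proposition 4])**:** Let $c_1,\dots,c_k\in\mathbb C$ be linearly independent over $\mathbb Q$, let $a_1,\dots,a_k\in\mathcal M\setminus\{0\}$, and let $b\in\mathcal M$. If $\sum_ic_i\,da_i/a_i+db=0$, then $a_1,\dots,a_k$ and $b$ are constant.

The next lemma is a form of Sontag's identification principle [14].

**Lemma 4:** Let $\Psi$ be analytic on $\mathbb R^q\times\mathcal X$, and let $J>q$. For almost every tuple of inputs, each $\omega$ with $\Psi(\omega,\mathbf x^j)=0$ for all $j$ satisfies $\Psi(\omega,\cdot)\equiv0$.

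*Proof:* Suppose that $\Psi(\omega,\cdot)\not\equiv0$ vanishes at all inputs. For each $j$, some derivative $\partial_{\mathbf x}^{\nu_j}\Psi$ vanishes at $(\omega,\mathbf x^j)$ and has a nonzero $\mathbf x$-gradient there. For fixed multi-indices $\nu_j$, these conditions define a submanifold of codimension $J>q$ in $\mathbb R^q\times\mathcal X^J$. Its projection to $\mathcal X^J$ is null, and there are countably many choices of multi-indices. ∎

**Lemma 5:** Let $F(\mathbf w,t)$ be $C^\infty$ on an open subset of $\mathbb R^q\times\mathbb R$. Then

$$\{(t,F_t(\mathbf w,t)):F_{\mathbf w}(\mathbf w,t)=0\}$$

is a null subset of the plane.

*Proof:* We use induction on $q$. For $q=0$ the set is a graph. For $q\ge1$, divide the points with $F_{\mathbf w}=0$ into three classes. Each class can be treated locally, since countably many neighborhoods cover it.

If $F_{\mathbf{ww}}\ne0$, rotate the coordinates so that $F_{w_1w_1}\ne0$. Solve $F_{w_1}=0$ locally for $w_1$ and substitute into $F$. This leaves the other first derivatives unchanged on $\{F_{w_1}=0\}$, so the induction hypothesis applies.

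If $F_{\mathbf{ww}}=0$ and $F_{w_it}\ne0$ for some $i$, solve $F_{w_i}=0$ locally as $t=\chi(\mathbf w)$. At the points of this class $\nabla\chi=0$. By Sard's theorem, their coordinates $t$ form a null set.

At the remaining points $F_{\mathbf wt}=0$. They are critical points of the map $(\mathbf w,t)\mapsto(t,F_t)$, so their image is null by Sard's theorem. ∎

### A. Boundedness and Weak Convergence

This subsection adapts known arguments [1, 5].

**Lemma 6:** Suppose that $f'$ and $g'$ are locally Lipschitz and that $E(\Omega_0)$ contains no interval. For every $R>0$ there is $\bar\eta>0$ with the following property. If $\|\mathbf w^0\|\le R$ and (B2) and (B4) hold, then (6) and (7) hold, and the limit points of $\{\mathbf w^k\}$ form a connected subset of $\Omega_0$.

*Proof:* Put $\mathbf a_m=\mathbf w^{mJ}$. The gradients $\nabla E_j$ are locally Lipschitz, and each is used once per cycle. So for every compact set $K$ there is $C$ such that, whenever $\mathbf a_m\in K$ and $\eta_m$ is small enough,

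$$\|\mathbf w^{mJ+j}-\mathbf a_m\|\le C\eta_m\quad(0\le j\le J),\qquad\|\mathbf a_{m+1}-\mathbf a_m+\eta_m\nabla E(\mathbf a_m)\|\le C\eta_m^2,\tag{11}$$

$$E(\mathbf a_{m+1})\le E(\mathbf a_m)-\eta_m\|\nabla E(\mathbf a_m)\|^2+C\eta_m^2.\tag{12}$$

Let $c\notin E(\Omega_0)$. The set $\{E\le c\}$ is compact because $E\ge\lambda\|\mathbf w\|^2$. Hence $\|\nabla E\|\ge\delta$ on $\{c-\delta\le E\le c\}$ for some $\delta>0$. Applying (12) in this band and below it, we find $\eta(c)>0$ such that

$$E(\mathbf a_m)\le c\ \text{ and }\ \eta_m\le\eta(c)\quad\Longrightarrow\quad E(\mathbf a_{m+1})\le c.\tag{13}$$

*Proof of (6).* Choose such a $c$ above $\max_{\|\mathbf w\|\le R}E$ and put $\bar\eta=\eta(c)$. Under (B4)(ii), boundedness follows from (13) and (11).

Under (B4)(i), let $\mu=2\lambda/J$ and let $G$ be the bounded vector of hidden outputs. One step replaces $\mathbf u$ by $(1-\mu\eta_m)\mathbf u-\eta_mr_jG$. If $f$ and $f'$ are bounded, so is $r_j$. If $f(t)=t$, the new vector equals $\big((1-\mu\eta_m)I-\eta_mGG^T\big)\mathbf u+\eta_mO^jG$. In both cases its norm is at most $(1-\mu\eta_m)\|\mathbf u\|+C\eta_m$ for large $m$. Hence $\mathbf u$ and $r_j$ stay bounded. By (3), each $\mathbf v_i$ then obeys an inequality of the same form and stays bounded.

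*Proof of (7).* If $\liminf E(\mathbf a_m)<\limsup E(\mathbf a_m)$, a value $c\notin E(\Omega_0)$ between them contradicts (13). Thus $E(\mathbf a_m)$ converges.

Suppose that $\|\nabla E\|\ge\delta>0$ on the ball of radius $2\varepsilon$ about some limit point. For large $m$ with $\mathbf a_m$ in this ball, (11) and (12) give

$$E(\mathbf a_m)-E(\mathbf a_{m+1})\ge\frac{\delta^2}2\eta_m\ge\frac{\delta^2}{2C}\|\mathbf a_{m+1}-\mathbf a_m\| .$$

Since $\sum\eta_m=\infty$, each late visit to the concentric ball of radius $\varepsilon$ is followed by an exit from the larger ball. On the way $E$ drops by at least $\delta^2\varepsilon/(2C)$, which contradicts the convergence of $E(\mathbf a_m)$. So all limit points are stationary, and (7) follows. The limit set is connected because the sequence is bounded and its increments tend to zero. ∎

### B. Stationary Points of a Single Neuron

Throughout this subsection (B1) holds. For $\theta=(u,\mathbf v)\in\mathbb R^{p+1}$ and $\mathbf r\in\mathbb R^J$, put

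$$\Gamma(\theta)=\big(u\,g(\mathbf v\cdot\mathbf x^j)\big)_{j=0}^{J-1},\qquad h_{\mathbf r}(\theta)=\mathbf r\cdot\Gamma(\theta)+\lambda\|\theta\|^2 .$$

This one-neuron potential is familiar from the mean-field theory of wide networks [15]. By (3), $\mathbf w\in\Omega_0$ exactly when every $(u_i,\mathbf v_i)$ is stationary for $h_{\mathbf r}$, with $\mathbf r=(r_j)$ evaluated at $\mathbf w$.

A *critical arc* is a nonconstant analytic curve $(u(\tau),\mathbf v(\tau))$, $0<\tau<1$, of stationary points of $h_{\mathbf r}$ for one fixed $\mathbf r$. With $z_j=\mathbf v\cdot\mathbf x^j$, it satisfies

$$2\lambda u=-\sum_jr_j\,g(z_j),\qquad2\lambda\mathbf v=-u\sum_jr_j\,g'(z_j)\,\mathbf x^j.\tag{14}$$

We write $\bar{\mathbf v}$ for $\mathbf v$ without its bias coordinate, if there is one.

**Lemma 7:** On a critical arc, $u\not\equiv0$, the function $u^2-\mathbf v\cdot\mathbf v$ is constant, and $\bar{\mathbf v}$ is not constant.

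*Proof:* By (14), $u\equiv0$ would force $\mathbf v\equiv0$, and a constant $\mathbf v$ would force a constant $u$. The function $h_{\mathbf r}$ is constant on the arc, and by (14) it equals $\lambda(\mathbf v\cdot\mathbf v-u^2)$.

It remains to exclude that only the bias $t$ varies. In that case

$$\Big(\sum_jr_j\,g(t+a_j)\Big)^2=4\lambda^2(t^2+c)$$

on an interval, for some constants $a_j$ and $c$. By analyticity the identity holds on $\mathbb R$. This contradicts (B1) as $t\to-\infty$. ∎

**Lemma 8:** On a critical arc, the functions $\mathbf x\mapsto g(\mathbf v(\tau)\cdot\mathbf x)$, $0<\tau<1$, span an infinite-dimensional space of functions on $\mathcal X$.

*Proof:* Suppose not. By Lemma 7, restriction to a suitable line in $\mathcal X$ gives functions $t\mapsto g(a(\tau)t+b(\tau))$ in a finite-dimensional space, with $a$ nonconstant. Choose $\tau_0$ with $a(\tau_0)a'(\tau_0)\ne0$. After an affine change of $t$, we have $a(\tau_0)=1$ and $b(\tau_0)=0$.

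All $\tau$-derivatives at $\tau_0$ lie in the same space. The $k$-th one has the form

$$\big(a'(\tau_0)t+b'(\tau_0)\big)^kg^{(k)}(t)+\sum_{l<k}q_{kl}(t)\,g^{(l)}(t),$$

where $q_{kl}$ is a polynomial of degree at most $l$. A linear dependence among these derivatives gives, for some $k\ge1$ and some real $t_0$,

$$(t-t_0)^kg^{(k)}+\sum_{l<k}q_l(t)\,g^{(l)}=0,\qquad\deg q_l\le l .$$

The only finite singular point of this linear equation is $t_0$, and $g$ is analytic there. So $g$ continues along the rays from $t_0$ to an entire function. The vector $Y=\big((t-t_0)^lg^{(l)}\big)_{l<k}$ satisfies $\|Y'\|\le C\|Y\|/|t-t_0|$ for $|t-t_0|\ge1$. By Gronwall's inequality $g$ has polynomial growth, so it is a polynomial. This contradicts (B1). ∎

Below, functions of one variable act on vectors componentwise.

**Lemma 9:** Assume (B3)(b). There is a nonconstant polynomial $P$ with the following property. For every nonconstant real analytic $\mathbf z=(z_1,\dots,z_q)$ on $(0,1)$, there is a rational $\kappa\times q$ matrix $A$ of rank $\kappa\ge0$ such that

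$$A\,P(\mathbf z)\text{ is constant},\qquad\operatorname{td}\big(\mathbf z,g'(\mathbf z)\big)\ge q-\kappa+1.\tag{15}$$

*Proof:* Substituting a nonconstant $z_j$ for $t$ is injective on analytic functions, so it preserves algebraic dependence.

Suppose first that $g'$ is algebraic over $\mathbb C(t,e^P)$. Since $g'$ is not algebraic over $\mathbb C(t)$, the polynomial $P$ is nonconstant and $e^P$ is algebraic over $\mathbb C(t,g')$. Let the rows of $A$ be a basis of the rational linear relations among the $P(z_j)$ modulo constants. Then (15) follows from Lemma 2.

Otherwise $\Phi$ is algebraic over $\mathbb C(t,e^{-t^2/2},g')$, and we take $P(t)=t$. Renumber so that $z_1,\dots,z_l$ represent the distinct nonconstant $z_j$ up to sign. Let $A$ record the $\kappa=q-l$ relations saying that each remaining $z_j$ is constant or equals $\pm z_i$ for some $i\le l$.

For $j\le l$, put $e_j=e^{-z_j^2/2}$ and $\Phi_j=\Phi(z_j)$. Let $k$ be the rank over $\mathbb Q$ of the $z_j^2$ modulo constants. Since $\operatorname{td}(e_1,\dots,e_l)\le k$, it suffices to prove

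$$\operatorname{td}(z_j,e_j,\Phi_j:\ j\le l)\ge k+l+1.\tag{16}$$

We use Ax's method of invariant forms [8]; see [16] for its extension to noncommutative groups. Put

$$\alpha_j=\frac{de_j}{e_j}+z_j\,dz_j,\qquad\beta_j=d\Phi_j-e_j\,dz_j-\Phi_j\alpha_j .$$

Then $d\alpha_j=0$ and $d\beta_j=\alpha_j\wedge\beta_j$. Let $\iota$ be contraction with the derivation $d/d\tau$. We have $\iota\alpha_j=\iota\beta_j=0$, so the Lie derivative $\mathcal L=\iota d+d\iota$ annihilates all these forms.

Forms annihilated by $\mathcal L$ that are independent over $\mathbb C$ are independent over $\mathcal M$. Indeed, take a shortest relation with one coefficient equal to $1$ and apply $\mathcal L$. The result is a shorter relation, so all the coefficients are constant.

Let $\mathcal A$ be the complex span of the $\alpha_j$. Given a relation $\sum a_j\alpha_j=0$ with $a_j\in\mathbb C$, write $a_j=\sum_ic_in_{ij}$ with integers $n_{ij}$ and $\mathbb Q$-independent $c_i$. By Lemma 3, each $\sum_jn_{ij}z_j^2$ is constant. It follows that $\dim\mathcal A\ge k$, that $\alpha_j\ne0$, and that $\alpha_i=\alpha_j$ only if $z_i^2-z_j^2$ is constant.

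We claim that the $\beta_j$ are independent over $\mathbb C$ modulo $\mathcal A$. If not, renumber them so that a shortest relation reads

$$\sum_{j\le m}b_j\beta_j=\alpha\in\mathcal A,\qquad b_j\in\mathbb C\setminus\{0\}.\tag{17}$$

Applying $d$ and using (17) gives

$$\sum_{2\le j\le m}b_j(\alpha_j-\alpha_1)\wedge\beta_j+\alpha_1\wedge\alpha=0 .$$

A basis of $\mathcal A$ together with $\beta_2,\dots,\beta_m$ is independent over $\mathcal M$. Hence $\alpha_j=\alpha_1$ for $j\le m$, and $\alpha=c\alpha_1$ with $c\in\mathbb C$. Thus $z_j^2=z_1^2+\gamma_j$ with constants $\gamma_j$, and $\gamma_j\ne0$ for $2\le j\le m$. With $R=(c+\sum_{j\le m}b_j\Phi_j)/e_1$, relation (17) becomes

$$dR-Rz_1\,dz_1=\sum_{j\le m}b_je^{-\gamma_j/2}\,dz_j .$$

So $dR$ is a multiple of $dz_1$, and $R$ is algebraic over $\mathbb C(z_1)$. Take the normalized trace down to $\mathbb C(z_1)$. It commutes with $d/dz_1$, and it annihilates the square roots $z_j$ of $z_1^2+\gamma_j$ for $j\ge2$. We obtain a rational function $R_0$ with

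$$R_0'(t)-tR_0(t)=b_1\ne0 .$$

This is impossible. A pole of $R_0$ would give a pole on the left, and a nonzero polynomial $R_0$ would give a left side of positive degree. The claim follows.

We now have $k+l$ independent forms in the kernel of $\iota$, while $\iota\,dz_1\ne0$. This proves (16). ∎

**Lemma 10:** Assume (B3)(c), or assume (B3)(b) and that the free coordinates of the inputs are algebraically independent over $\mathbb Q$. Then there is no critical arc, for any $\mathbf r\in\mathbb R^J$.

*Proof:* Suppose that a critical arc is given.

*Case (c).* Some coordinate $v_l$ is nonconstant. The field $\mathbb C(v_l)$ has a non-Archimedean absolute value that is trivial on $\mathbb C$ and has $|v_l|_*>1$. Extend it to $\mathbb C(u,\mathbf v,g'(\mathbf z))$, and use the maximum over coordinates for vectors.

By Lemma 7, $|u|_*\le|\mathbf v|_*$. If $|z_j|_*>1$, then $|c_i(z_j)|_*<1$ for all $i$, so (B3)(c) gives $|g'(z_j)|_*<1$.

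Let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto the span of those $\mathbf x^j$ with $|z_j|_*\le1$. The coordinates of $\Pi\mathbf v$ are real linear combinations of these $z_j$, so $|\Pi\mathbf v|_*\le1<|\mathbf v|_*$. Applying $I-\Pi$ to the second equation of (14) gives $|(I-\Pi)\mathbf v|_*<|\mathbf v|_*$. The two bounds contradict the ultrametric inequality.

*Case (b).* Keep only the $q$ samples with $r_j\ne0$. Let $X$ be the $q\times p$ matrix whose rows are their inputs. Its rank is $\ell=\min(p,q)$. By (14), $\mathbf v$ lies in the row space of $X$, so $\mathbf v$ and $\mathbf z=X\mathbf v$ generate the same field. Put $\delta=\operatorname{td}(\mathbf v)\ge1$, and take $P,A,\kappa$ from Lemma 9.

The second equation of (14) expresses $\ell$ of the $g'(z_j)$ through the other $q-\ell$ and $\mathbf v/u$. By Lemma 7, $u$ is algebraic over $\mathbb C(\mathbf v)$. Hence $\operatorname{td}(\mathbf z,g'(\mathbf z))\le\delta+q-\ell$, and (15) gives

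$$\delta\ge\ell-\kappa+1.\tag{18}$$

If $q\le p$, this contradicts $\delta=\operatorname{td}(P(\mathbf z))\le q-\kappa$. So we may assume $\ell=p<q$.

Let $Y\subset\mathbb C^p$ be the Zariski closure of the curve $\mathbf v$. It is irreducible of dimension $\delta$, and $AP(X\xi)$ is constant for $\xi\in Y$. Let $Y_\infty\subset\mathbb C^p$ be the cone over its points at infinity. Every component of $Y_\infty$ has dimension $\delta$. With $\nu=\deg P$, we have

$$Y_\infty\subset K=\{\xi\in\mathbb C^p:A(X\xi)^\nu=0\}.$$

Let $\xi\in K$ satisfy $\bar\xi\ne0$, and let $N$ be the number of free entries of $X$. One free entry in each row is determined by the others, by $\xi$ and by $X\xi$. Also, $X\xi$ has transcendence degree at most $q-\kappa$ over $\mathbb Q$. So $\mathbb Q(X,\xi)$ has transcendence degree at most $p+(q-\kappa)+(N-q)$ over $\mathbb Q$, and therefore at most $p-\kappa$ over $\mathbb Q(X)$. This shows that $K\cap\{\bar\xi\ne0\}$ is empty or has dimension at most $p-\kappa$.

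By (18), no component of $Y_\infty$ meets $\{\bar\xi\ne0\}$. Hence there is a bias, $Y_\infty$ is the bias axis, $\delta=1$ and $\kappa\ge p$. Since this axis lies in $K$, we also have $A\mathbf 1=0$.

Write $\xi=(\bar\xi,t)$ and $X=(\bar X,\mathbf 1)$. As $\xi\to\infty$ in $Y$, we have $\|\bar\xi\|=o(|t|)$, and Taylor's formula gives

$$AP(X\xi)=P'(t)\,A\bar X\bar\xi+o\big(|t|^{\nu-1}\|\bar\xi\|\big).$$

The $\kappa\times(p-1)$ matrix $A\bar X$ has algebraically independent entries, so it is injective. The left side is constant, and therefore $\bar\xi$ is bounded on $Y$. A bounded polynomial on an irreducible complex variety is constant. Thus $\bar{\mathbf v}$ is constant, contrary to Lemma 7. ∎

### C. Strong Convergence for CBP-P and ACBP-P

**Proof of Theorem 3.1:** We first choose the inputs. Under (B3)(b) or (c), take inputs to which Lemma 10 applies. Under (B3)(a), take inputs to which Lemma 4 applies for the family

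$$\Psi=g(\mathbf v\cdot\mathbf x)-\sum_{i=1}^n\big[a_i\,g(\mathbf v_i\cdot\mathbf x)+(\mathbf b_i\cdot\mathbf x)\,g'(\mathbf v_i\cdot\mathbf x)\big].\tag{19}$$

Its parameters $\mathbf v,\mathbf v_i,a_i,\mathbf b_i$ number $p+n(2p+1)<J$. In each case almost every tuple of inputs qualifies.

Define the locally Lipschitz map

$$T(\mathbf r,\mathbf s)=\big(f(s_j)-r_j/f'(s_j)\big)_{j=0}^{J-1}.$$

Apply Lemma 1 to $\{(\mathbf r,\theta):\nabla h_{\mathbf r}(\theta)=0\}$ in each cube $[-M,M]^{J+p+1}$, $M\in\mathbb N$. This set does not depend on the targets. Suppose that $\mathbf w$ is stationary for the target vector $\mathbf O$. Then there are a manifold $B$ and $n$ cells over it, with parameters $\sigma_i\in(0,1)^{k_i}$, such that for some $\mathbf r\in B$

$$(u_i,\mathbf v_i)=\theta_i(\mathbf r,\sigma_i),\qquad\mathbf O=T\big(\mathbf r,S(\mathbf r,\sigma)\big),\qquad S(\mathbf r,\sigma)=\sum_i\Gamma\big(\theta_i(\mathbf r,\sigma_i)\big).\tag{20}$$

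There are countably many choices of $B$ and of the cells. We show that, for each choice and almost every $\mathbf O$, (20) has at most countably many solutions.

*Case 1: all $k_i=0$.* The map $\mathbf r\mapsto T(\mathbf r,S(\mathbf r))$ is locally Lipschitz from a manifold of dimension at most $J$ to $\mathbb R^J$. By the area formula [17, 3.2.3], almost every $\mathbf O$ has at most countably many preimages.

*Case 2: some $k_i\ge1$, say $k_1\ge1$.* Varying one coordinate of $\sigma_1$ gives a critical arc. By Lemma 10, only (B3)(a) needs to be considered. The argument is in the spirit of Terracini's lemma on secant varieties.

Fix $(\mathbf r,\sigma)$. Let $N\subset\mathbb R^J$ be spanned by all differences $\Gamma(\theta_i(\mathbf r,\sigma_i'))-\Gamma(\theta_i(\mathbf r,\sigma_i))$, where $i$ and $\sigma_i'$ vary.

By stationarity, the value $h_{\mathbf r}(\theta_i(\mathbf r,\sigma_i'))$ does not depend on $\sigma_i'$, at any point of $B$. Its derivative along a tangent vector $\dot{\mathbf r}$ of $B$ is $\dot{\mathbf r}\cdot\Gamma(\theta_i(\mathbf r,\sigma_i'))$, which is therefore also independent of $\sigma_i'$. So $\dot{\mathbf r}\perp N$, and

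$$\dim B+\dim N\le J.\tag{21}$$

Let $W$ be the space of functions on $\mathcal X$ spanned by $g(\mathbf v_i\cdot\mathbf x)$ and $x_l\,g'(\mathbf v_i\cdot\mathbf x)$ for $i\le n$, $l\le p$, with $\mathbf v_i$ given by (20). Let $L\subset\mathbb R^J$ consist of the vectors of values of these functions at the inputs. The range of $\partial_\sigma S$ lies in $N\cap L$.

Suppose that $N\subset L$. Since $\Gamma(\theta_1(\mathbf r,\sigma_1))\in L$, we get $\Gamma(u(\tau),\mathbf v(\tau))\in L$ along the critical arc. Whenever $u(\tau)\ne0$, the function $g(\mathbf v(\tau)\cdot\mathbf x)$ thus agrees at all inputs with an element of $W$. By Lemma 4 and (19), it belongs to $W$. The zeros of $u$ are isolated, so by continuity this holds for all $\tau$. This contradicts Lemma 8.

Hence $\operatorname{rank}\partial_\sigma S\le\dim N-1$. By (21), the analytic map $(\mathbf r,\sigma)\mapsto(\mathbf r,S(\mathbf r,\sigma))$ has rank at most $J-1$ everywhere. The image of a $C^\infty$ map of rank at most $J-1$ has Hausdorff dimension at most $J-1$ [17, 3.4.3]. The locally Lipschitz map $T$ sends this image to a null set. So (20) has no solution for almost every $\mathbf O$.

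We have proved that $\Omega_0$ is countable for almost every training set. Then $E(\Omega_0)$ contains no interval, and Lemma 6 gives (6) and (7). The limit points of $\{\mathbf w^k\}$ form a nonempty, connected, countable set, which is a single point. This proves (8). ∎

**Proof of Theorem 3.2:** By Sard's theorem, $E(\Omega_0)$ is null. Lemma 6 gives (6) and (7), and it shows that the limit set $\Lambda$ of $\{\mathbf w^k\}$ is a connected subset of $\Omega_0$.

Let $\xi$ be the vector of all targets and free input coordinates, and let $t$ be one of its entries. The set

$$\{(\xi,\partial_tE(\mathbf w,\xi)):\nabla_{\mathbf w}E(\mathbf w,\xi)=0\}$$

is $\sigma$-compact. It is null by Lemma 5 and Fubini's theorem. So, for almost every training set, the continuous function $\partial_tE$ maps $\Omega_0$ into a null subset of $\mathbb R$. It is therefore constant on every connected subset of $\Omega_0$, in particular on $\Lambda$.

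Taking $t=O^j$ shows that $O^j-y^j$ is constant on $\Lambda$. For a free input coordinate $l$, we have $\partial E/\partial x^j_l=r_j\sum_iu_i\,g'(\mathbf v_i\cdot\mathbf x^j)\,v_{il}$. On $\Omega_0$, (3) therefore gives

$$\sum_jx^j_{l'}\frac{\partial E}{\partial x^j_l}=-2\lambda\sum_iv_{il'}v_{il}.$$

Hence $\bar{\mathbf V}^T\bar{\mathbf V}$ is also constant on $\Lambda$. Since $\{\mathbf w^k\}$ is bounded, (9) follows. Finally, two matrices of the same size with the same Gram matrix differ by an orthogonal left factor. ∎
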